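# Identification and Minimax Estimation by Feature Screening for Interval-Censored Data with Failure-Driven Visits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study interval-censored data in which the failure itself may bring a subject to the clinic. Visits before failure are assumed independent of the failure time and the covariates. The time of diagnosis may depend on the failure time in an unknown way, provided that the covariates affect it only through the failure time. Without an active covariate, the survival function is in general not identified. We show that covariates identify it, with no copula, frailty or regression model, when visit times cover the study period. One binary covariate with unequal hazards suffices if arbitrarily short censoring intervals occur throughout the period. For current status data, a completeness condition and a regular visit density suffice.

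We also find the minimax rate. Suppose that the visit schedule is regular, the conditional density has $d$ bounded derivatives, and $d$ candidate features satisfy a Wronskian condition. Suppose also that the censoring interval falls in any window of length $h\ge\delta$ with probability at least of order $h^{1+\gamma}$, where $\gamma\ge1$. Then the minimax sup-norm risk has order $(\delta+n^{-1/(2d+\gamma)})^d$. A closed-form estimator attains this rate after screening exponentially many candidates, and the lower bound holds even for exponential failure times. The estimator also permits sure screening by the distance correlation with the unobserved failure time.

**Key words and phrases:** Distance correlation, identifiability, informative interval censoring, minimax rate, model-free screening, shadow variable.

## 1. Introduction

Feature screening reduces a very large set of covariates to a manageable one by ranking marginal measures of dependence. It was introduced for linear models by Fan and Lv (2008). Li, Zhong and Zhu (2012) gave a model-free version based on the distance correlation (DC) of Székely, Rizzo and Bakirov (2007). We consider interval-censored (IC) data, where the failure time $T$ is only known to lie between two visits. We call this interval the *bracket*.

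A typical example is a genetic study of conversion to Alzheimer's disease. A participant who has converted may seek an early appointment, or may stop attending. The visits then depend on $T$, and the usual IC likelihood, including that of Turnbull (1976), is no longer valid (Grüger, Kay and Schumacher, 1991). On the other hand, it is often plausible that a genotype influences attendance only through the disease.

Several screening methods exist for IC data. Hu et al. (2020) used Turnbull's estimator. Zhang, Du, Liu and Sun (2023) instead applied the DC to the length and an endpoint of the bracket, and Li et al. (2023) developed DC procedures for massive samples. The approach of Zhang et al. (2023) is our starting point, because it never models the visits. If the observed record is independent of the covariates given $T$, their utility vanishes for every covariate independent of $T$, however informative the censoring is. Its size, however, depends on visiting behaviour. They noted that the natural utility, the DC with $T$ itself, cannot be estimated directly. They also raised the problem of analysing screening and subsequent estimation together.

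Work on informative IC data has mostly specified the dependence. Examples are frailty models (Zhang, Sun and Sun, 2005), copula models (Wang et al., 2012; Ma, Hu and Sun, 2015) and Markov-modulated visit processes (Lange et al., 2015). For dependent right censoring, Tedesco (2026) identified an unspecified Archimedean copula from a covariate that affects censoring but not failure. We use the opposite exclusion. It is the shadow variable assumption of the missing data literature (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016), where the outcome is seen exactly for some subjects. It is also used for measurement error by Hu and Schennach (2008), who need a known centering of the error. Here $T$ is never seen and the diagnostic delay has no known centre. We use instead a no-anticipation condition, in the spirit of Abbring and van den Berg (2003).

We show that, under these two assumptions, the covariates found by screening can remove the bias of informative censoring. Theorem 1 gives conditions under which they identify the conditional survival function. Theorems 2 and 3 give the minimax rate $(\delta+n^{-1/(2d+\gamma)})^d$ under conditions C1–C4 below. Here $d$ is the number of nondegenerate active features, and $(\gamma,\delta)$ describe how often brackets are short. Each additional feature acts like an additional derivative, up to the smoothness of the density. In the usual case $(\gamma,\delta)=(2,0)$, a binary covariate gives $n^{-1/4}$ and a three-level genotype gives $n^{-1/3}$. The exponent tends to $1/2$ as $d$ grows. To our knowledge, neither the identification result nor this rate was known.

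Section 2 introduces the model and treats identification. Section 3 describes the procedure, and Section 4 establishes its optimality. Section 5 applies it to DC screening, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows Section 6.

## 2. Notation, Assumptions and Identification

Scale the study period to $[0,1]$. Each of $n$ independent subjects has a failure time $T>0$ and covariates $\mathbf Z=(Z_1,\dots,Z_p)^T$. Let $W\subset[0,1]$ be the finite set of visits that the subject would make in the absence of failure. Those before $T$ take place, and we call them *negative visits*. Let $R\in[T,\infty]$ be the visit at which the failure is found, with $R=\infty$ if there is none. We observe $\mathbf Z$ and the record
$$O=(W\cap[0,T),\,R).$$
The bracket is $(L,R]$, where $L$ is the last negative visit, or $0$ if there is none. We assume the following throughout.

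- **A1 (no anticipation).** $W$ is independent of $(T,\mathbf Z)$.
- **A2 (exclusion).** $R$ is independent of $\mathbf Z$ given $(T,W)$.

Together they imply that $O$ and $\mathbf Z$ are independent given $T$. The law of $R$ given $(T,W)$ is unknown. Independent censoring is the special case in which $R$ is the first point of $W$ at or after $T$. Current status data arise when $W=\{U\}$, with $R=\infty$ if $U<T$, and $R$ the time of the only visit otherwise.

Write $S$, $f$ and $\lambda$ for the survival function, density and hazard of $T$, and $S(t|\mathbf z)$, $f(t|\mathbf z)$ and $\lambda(t|\mathbf z)$ for their conditional versions. Let $\mathcal M$ be the class of laws satisfying A1 and A2 for which $S(1)>0$ and, on $[0,1]$, $f>0$ and $f(t|\mathbf z)$ is bounded and continuous in $t$. The active set $\mathcal A$ consists of those $k$ for which $S(t|\mathbf Z)$ depends on $Z_k$ for some $t\le1$.

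A *feature* is a measurable function $\phi:\mathbb R^p\to[0,1]$. Define
$$q_\phi(t)=E\{\phi(\mathbf Z)\mid T>t\},\qquad \pi_\phi(t)=E\{\phi(\mathbf Z)\mid T=t\}.$$
Since $(Sq_\phi)'=-f\pi_\phi$, we have
$$q_\phi'=\lambda\,(q_\phi-\pi_\phi).\tag{2.1}$$
Identities of this type are classical in characterizations by truncated means (Kotlarski, 1972). Their use here is that negative visits reveal $q_\phi$ and short brackets reveal $\pi_\phi$, whatever the law of $R$.

**Theorem 1.** *Let $P\in\mathcal M$, and suppose that $W$ meets every open subinterval of $[0,1]$ with positive probability. Let $\tilde P\in\mathcal M$ give the same law of $(O,\mathbf Z)$ as $P$.*

*(i) There is a positive $C^1$ function $g$ with $\tilde S(t|\mathbf Z)=g(t)S(t|\mathbf Z)$ on $[0,1]$, almost surely. In particular, $\mathcal A$ is identified.*

*(ii) Suppose that $P\{(L,R]\subset I\}>0$ for every open interval $I\subset[0,1]$. Suppose also that, for a dense set of $t$, $\lambda(t|\mathbf Z)$ is not almost surely constant given $T>t$. Then $g\equiv1$.*

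*(iii) Alternatively, $g\equiv1$ if $P$ satisfies both of the following.*

- *(a) For bounded $\psi$ that is constant on $(1,\infty)$, $E\{\psi(T)|\mathbf Z\}=0$ a.s. implies $\psi(T)=0$ a.s.*
- *(b) Given $T=s$, $R$ has a density $k(r|s)$ on $[s,1]$ that is Lipschitz in $s\in[0,r]$ uniformly in $r$, with $\inf_r k(r|r)>0$.*

In both (ii) and (iii), the competitor $\tilde P$ is an arbitrary member of $\mathcal M$. Part (ii) needs only one binary covariate. Part (iii) needs no short brackets and covers current status data.

Condition (a) holds if $\lambda(t|\mathbf Z)=\lambda_0(t)\theta(\mathbf Z)$, where $\lambda_0>0$ and the support of $\theta(\mathbf Z)$ is an infinite compact subset of $(0,\infty)$. Indeed, after a change of time scale, $E\{\psi(T)|\mathbf Z\}/\theta$ is a Laplace transform in $\theta$, and hence analytic. The analyst need not know that this model holds.

## 3. Screening and Product-Limit Procedure

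Fix an integer $d\ge1$ and a finite dictionary $\Phi$ of features, such as all genotype indicators. Split the sample into three parts, each of size at least $\lfloor n/3\rfloor$.

We use the following estimator of $q_\phi$. When $N$ features are to be fitted, put
$$b=\{\log(nN)/n\}^{1/(2d+3)}$$
and divide $[0,1]$ into $\lceil1/b\rceil$ equal bins. In each bin, regress $\phi(\mathbf Z_i)$ on a polynomial of degree $d$ in $u$ by least squares. The regression uses all pairs $(i,u)$ for which $u$ is a negative visit of subject $i$ in the bin. Call the resulting piecewise polynomial $\hat q_\phi$.

**Step 1 (screening).** Fit all $\phi\in\Phi$ on the first part. Let $K=\lceil\log n\rceil$ and $u_k=k/K$ for $0\le k<K$. At each $u_k$, associate with $\phi$ the vector $(\hat q_\phi',\dots,\hat q_\phi^{(d)})(u_k)$. Select $d$ features in turn, each time taking the one whose vector is farthest from the span of those already selected.

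**Step 2 (refitting).** Refit the at most $Kd$ selected features on the second part.

**Step 3 (product limit).** Use the third part. For an integer $J\ge1$, put $h=1/J$ and $t_j=jh$. Inside the block $(t_{j-1},t_j]$, define the cells
$$I_{ja}=\Big(t_{j-1}+\frac{(2a-1)h}{2d},\ t_{j-1}+\frac{ah}{d}\Big],\qquad a=1,\dots,d.$$
Let $\hat J$ be the largest $J\le n^{1/(2d+1)}$ for which every cell contains at least $J^{2d-1}$ brackets. Put $\hat J=1$ if there is no such $J$. From now on, take $J=\hat J$.

In block $j$, use the features $\phi_1,\dots,\phi_d$ selected at the last $u_k\le t_{j-1}$. Put
$$\mathbf X=(1,\phi_1(\mathbf Z),\dots,\phi_d(\mathbf Z))^T,\qquad \hat{\mathbf q}=(1,\hat q_{\phi_1},\dots,\hat q_{\phi_d})^T,$$
with the fits from Step 2, and define $\mathbf q$ and $\boldsymbol\pi$ in the same way. Let $\bar{\mathbf X}_{ja}$ be the mean of $\mathbf X$ over subjects whose bracket lies in $I_{ja}$. Starting from $\hat S(0)=1$, set
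$$\hat S(t)=\hat S(t_{j-1})\,\frac{\det[\hat{\mathbf q}(t_{j-1}),\bar{\mathbf X}_{j1},\dots,\bar{\mathbf X}_{jd}]}{\det[\hat{\mathbf q}(t),\bar{\mathbf X}_{j1},\dots,\bar{\mathbf X}_{jd}]},\qquad t\in(t_{j-1},t_j].\tag{3.1}$$
Finally, truncate $\hat S$ to $[0,1]$. Any undefined quantity is set to zero.

To motivate (3.1), note that we do not know where $T$ lies inside a bracket, or which subjects produce short brackets. Even so, the $d$ expected cell means span a hyperplane that passes within $O(h^d)$ of $\boldsymbol\pi(t)$ throughout the block. Since $(S\mathbf q)'=-f\boldsymbol\pi$, the component of $S\mathbf q$ normal to this hyperplane is almost constant, which is (3.1). The procedure needs no numerical optimization, and its cost is linear in $|\Phi|$.

## 4. Asymptotic Properties

We use the following conditions, with fixed $c_0,C_0>0$, $\gamma\ge1$ and some $\delta\ge0$.

- **C1.** On $[0,1]$, $f(t|\mathbf z)$ has $d$ continuous derivatives in $t$. It and these derivatives are bounded by $C_0$. Moreover, $f\ge c_0$ and $S(1)\ge c_0$.
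- **C2.** For some $m>0$, $\#W\le C_0m$ and $c_0m|I|\le E\,\#(W\cap I)\le C_0m|I|$ for all intervals $I\subset[0,1]$.
- **C3.** For each $t\in[0,1]$ there are $\phi_1,\dots,\phi_d\in\Phi$, possibly depending on $t$, with $\big|\det\{q_{\phi_a}^{(i)}(t)\}_{i,a=1}^d\big|\ge c_0$.
- **C4.** $P\{(L,R]\subset I\}\ge c_0|I|^{1+\gamma}$ for all intervals $I\subset[0,1]$ with $|I|\ge\delta$.

No smoothness is imposed on the law of $R$ given $(T,W)$. Independent case II censoring, with a visit density bounded below near the diagonal, satisfies C4 with $(\gamma,\delta)=(2,0)$. Taking $\delta>0$ allows a minimum gap between visits.

For a binary covariate and $d=1$, C3 says that the two hazards stay apart. Next, consider a proportional hazards model with a smooth positive baseline. Suppose that $d+1$ groups partition the population and have risk scores in disjoint intervals. For the indicators of $d$ of the groups, the determinant in C3 is a nonzero multiple of an average of Vandermonde determinants of one sign. Thus C3 holds for some $c_0>0$.

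Below, $c$, $C$ and $\varepsilon_0$ denote positive constants depending only on $d,\gamma,c_0,C_0$. Put
$$r_{n,d}=\big(\delta+n^{-1/(2d+\gamma)}\big)^d .$$

**Theorem 2.** *Assume A1, A2, C1–C3 and $\log|\Phi|\le\varepsilon_0n$. Let $\mathcal O$ denote the records in the third part of the sample. Then*
$$E\Big\{\sup_{t\le1}|\hat S(t)-S(t)|\ \Big|\ \mathcal O\Big\}\le C\hat J^{-d}.$$
*If C4 also holds, then $E\sup_{t\le1}|\hat S(t)-S(t)|\le Cr_{n,d}$.*

The first bound holds for every diagnosis mechanism allowed by A2, and $\hat J$ is observed. The estimator uses neither $\gamma$ nor $\delta$. Screening as many as $e^{\varepsilon_0n}$ candidates does not affect the rate.

**Theorem 3.** *Let $\mathbf Z$ be a single covariate, uniform on $\{0,\dots,d\}$, and let $\Phi$ contain the indicators of its values. Let $c_0$ be small enough and $C_0$ large enough, and let $\delta\le\delta_0$ for a constant $\delta_0>0$.*

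*(i) Over the laws in $\mathcal M$ satisfying C1–C4,*
$$\inf_{\check S}\sup_P E|\check S(1)-S(1)|\ge c\,r_{n,d}.$$
*This remains true if $T$ is known to be exponential in each group and each subject has at most two visits.*

*(ii) If C1 is required with only $\beta$ derivatives, $1\le\beta<d$, while C3 holds with order $d$, then the minimax risk is at least $c\,r_{n,\beta}$.*

Theorems 2 and 3(i) show that the minimax rate is $r_{n,d}$. Part (i) shows that smoothness cannot replace covariates, and part (ii) that covariates cannot replace smoothness.

The proof of (i) gives two further facts. If $\delta>0$, there are observationally equivalent laws whose survival functions differ by $c\delta^d$. By Theorem 2, this is the largest possible order. If no covariate is active, there are observationally equivalent laws whose survival functions differ by a constant.

## 5. Screening by the Latent Distance Correlation

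We can now estimate the utility that the bracket was introduced to replace. Let $T^*=\min(T,1)$ and $\omega_k=\mathrm{dcorr}^2(Z_k,T^*)$, and suppose that $Z_k\in[0,1]$.

For bounded scalar variables, insert $|x-x'|=\int\{I(x>s)-I(x'>s)\}^2ds$ into the moment formula for distance covariance (Székely, Rizzo and Bakirov, 2007, Remark 3). This gives the known identity
$$\mathrm{dcov}^2(X,Y)=4\iint\mathrm{cov}^2\{I(X>s),I(Y>t)\}\,ds\,dt.$$
Write $q_{kz}$ for $q_\phi$ with $\phi=I(Z_k>z)$. With all integrals over $[0,1]^2$,
$$\begin{aligned}
\mathrm{dcov}^2(Z_k,T^*)&=4\iint S(t)^2\{q_{kz}(t)-q_{kz}(0)\}^2\,dz\,dt,\\
\mathrm{dcov}^2(T^*,T^*)&=4\iint\{S(s\vee t)-S(s)S(t)\}^2\,ds\,dt,\\
\mathrm{dcov}^2(Z_k,Z_k)&=4\iint\{q_{k,y\vee z}(0)-q_{ky}(0)q_{kz}(0)\}^2\,dy\,dz.
\end{aligned}\tag{5.1}$$
Define $\hat\omega_k$ by substituting $\hat S$ and $\hat q_{kz}$, with $z$ rounded down to a multiple of $1/n$. Truncate both $\hat q_{kz}$ and $\hat\omega_k$ to $[0,1]$.

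**Corollary 1.** *Assume all the conditions of Theorem 2, including C4, and $\min_k\mathrm{dcov}^2(Z_k,Z_k)\ge c_0$. Then*
$$E\max_{k\le p}|\hat\omega_k-\omega_k|\le C\Big[r_{n,d}+\{\log(np)/n\}^{(d+1)/(2d+3)}\Big].$$
*Suppose further that $\delta=0$ and $\min_{k\in\mathcal A}\omega_k\ge2c'n^{-\kappa}$, where $c'>0$ and $0\le\kappa<d/(2d+\gamma)$, and that $\log p=o(n^{1-\kappa(2d+3)/(d+1)})$. Then, with probability tending to one, the set $\{k:\hat\omega_k\ge c'n^{-\kappa}\}$ contains $\mathcal A$ and contains no $k$ with $\omega_k=0$.*

This gives sure screening and ranking consistency under a signal condition on $(T,\mathbf Z)$ alone.

## 6. Discussion and Concluding Remarks

When visits are driven by the failure, active covariates are also a source of identification, and their number determines the attainable rate.

The assumptions are substantive. A1 excludes a frailty shared by $T$ and the visits before failure. A covariate that affects attendance directly violates A1 or A2, although for a discrete one the results apply within strata. C2 requires staggered visits rather than a common grid. The procedure also uses the dates of all negative visits, not only the last.

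The order $d$ is chosen by the analyst, and our constants depend on it. We have not derived a limit distribution, or a rate in the setting of Theorem 1(iii). We do not claim that the bound in Corollary 1 is optimal, and we have not studied finite-sample performance numerically.

## Supplementary Material

### S1. Proof of Theorem 1

(i) For an open interval $I\subset[0,1]$, let $U_I=\min(W\cap I)$, with $\min\emptyset=\infty$. The event $\{U_I<T\}$ says that a negative visit falls in $I$. It is observable and has positive probability. By A1,
$$E\{\phi(\mathbf Z)\mid U_I<T\}=\frac{E\{(Sq_\phi)(U_I);\,U_I<\infty\}}{E\{S(U_I);\,U_I<\infty\}},$$
which is a weighted average of $q_\phi$ over $I$. The same holds under $\tilde P$. Shrinking $I$ and using continuity gives $\tilde q_\phi=q_\phi$ for every $\phi$.

The law of $\mathbf Z$ is common to both models. Hence $\tilde S(t|\mathbf Z)/\tilde S(t)=S(t|\mathbf Z)/S(t)$ a.s., first for rational $t$ and then for all $t$ by continuity. Take $g=\tilde S/S$.

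(ii) The observable event $\{(L,R]\subset I\}$ implies $T\in I$. Since $O$ and $\mathbf Z$ are independent given $T$,
$$E\{\phi(\mathbf Z)\mid(L,R]\subset I\}=E\{\pi_\phi(T)\mid(L,R]\subset I\}.$$
Shrinking $I$ gives $\tilde\pi_\phi=\pi_\phi$. By (2.1), $(\tilde\lambda-\lambda)(q_\phi-\pi_\phi)=0$. Moreover,
$$\pi_\phi(t)-q_\phi(t)=\mathrm{cov}\{\phi(\mathbf Z),\lambda(t|\mathbf Z)\mid T>t\}/\lambda(t).$$
For each $t$ in a dense set, this is nonzero for some $\phi$. So $\tilde\lambda=\lambda$ on that set, and everywhere by continuity.

(iii) Fix $r\le1$. Let $\psi(s)=P(R\le r|T=s)$, and define $\tilde\psi$ likewise. Both vanish for $s>r$. Computing the probability of $\{R\le r\}$ given $\mathbf Z$ in both models gives
$$\int_0^1\psi(s) f(s|\mathbf Z)\,ds=\int_0^1\tilde\psi(s)\{g(s)f(s|\mathbf Z)-g'(s)S(s|\mathbf Z)\}\,ds.$$
With $H(t)=\int_0^{t\wedge1}\tilde\psi g'$, this reads
$$E\{(\psi-g\tilde\psi)(T)\,I(T\le1)+H(T)\mid\mathbf Z\}=0.$$
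By (a), $H(1)=0$ and $\psi=g\tilde\psi-H$ a.e. on $[0,1]$.

Put $G=1/g-1$, so that $G(0)=0$. Then $(H/g)'=-G'\psi$ a.e., and therefore $\int_0^1G'\psi=0$. This holds for every $r$. Differentiating in $r$ gives $\int_0^rk(r|s)G'(s)\,ds=0$ for a.e. $r$. Integration by parts yields
$$k(r|r)G(r)=\int_0^rG(s)\,\partial_sk(r|s)\,ds.$$
By (b) and Gronwall's inequality, $G\equiv0$. ∎

### S2. The regression on negative visits

Under C1, every $q_\phi$ has $d+1$ derivatives and every $\pi_\phi$ has $d$ derivatives, all bounded by $C$.

**Lemma 1.** *Assume A1, C1 and C2, and fit $N$ features as in Section 3. If $b$ is below a small constant, then with probability at least $1-C/n$,*
$$|\hat q_\phi^{(i)}(t)-q_\phi^{(i)}(t)|\le Cb^{d+1-i}$$
*for all these features, all $t\in[0,1]$ and $0\le i\le d$.*

*Proof.* Fix a bin, rescale it to $[0,1]$ by $u\mapsto x$, and put $\mathbf v(u)=(1,x,\dots,x^d)^T$. Summing over the pairs $(i,u)$ in the bin, let
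$$\Gamma=\frac1{nmb}\sum\mathbf v(u)\mathbf v(u)^T,\qquad \boldsymbol\xi=\frac1{nmb}\sum\mathbf v(u)\{\phi(\mathbf Z_i)-q_\phi(u)\}.$$
By A1, $E\boldsymbol\xi=0$. By A1, C1 and C2, the eigenvalues of $E\Gamma$ lie in $[c,C]$.

After division by $m$, the contribution of one subject to any entry of either sum is bounded by $C_0$ and has second moment at most $Cb$. Apply Bernstein's inequality and a union bound over entries, bins and features. With probability at least $1-C/n$,
$$\|\Gamma-E\Gamma\|+\|\boldsymbol\xi\|\le C\{\log(nN)/(nb)\}^{1/2}=Cb^{d+1}.$$
On the bin, $q_\phi$ differs from its Taylor polynomial by $O(b^{d+1})$. So the fitted coefficients of $\mathbf v$ differ from the Taylor coefficients by $\Gamma^{-1}\{\boldsymbol\xi+O(b^{d+1})\}=O(b^{d+1})$. Differentiating $i$ times costs a factor $O(b^{-i})$. ∎

### S3. Proof of Theorem 2

We may assume that $J=\hat J$, and hence $n$, exceeds a large constant, since otherwise the first bound is trivial. Because the loss is at most one and $1/n\le h^d$, we may discard events of conditional probability $O(1/n)$ or $O(h^d)$.

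**(a) The selected features.** By C3, at each $u_k$ there are $d$ derivative vectors forming a matrix with smallest singular value at least $c$. If $\varepsilon_0$ is small, Lemma 1 gives the same for their estimates, with $c/2$ in place of $c$. For any proper subspace, one of these estimates is then at distance at least $c/(2\sqrt d)$ from it. The greedy selection therefore has estimated determinant at least $\{c/(2\sqrt d)\}^d$ in absolute value. On $[u_k,u_k+1/K]$, the true determinant differs from this estimate by $O(b+1/K)$. It is thus bounded away from zero there.

For the selected features, put $B(t)=[\mathbf q,\boldsymbol\pi,\boldsymbol\pi',\dots,\boldsymbol\pi^{(d-1)}](t)$. Repeated differentiation of (2.1) gives
$$\det[\mathbf q,\mathbf q',\dots,\mathbf q^{(d)}]=(-\lambda)^d\det B.$$
The left side is the determinant in C3, and $\lambda\le C$. Hence $B^{-1}$ is bounded and Lipschitz on $[u_k,u_k+1/K]$.

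Let $\mathbf e=S(\hat{\mathbf q}-\mathbf q)$. Lemma 1, applied to Step 2, gives $\sup\|\mathbf e\|\le e_n=C(\log n/n)^{(d+1)/(2d+3)}$. Since $h\ge n^{-1/(2d+1)}$ and $(d+1)/(2d+3)>d/(2d+1)$,
$$Ke_n\le Ch^d.\tag{S.1}$$
From now on, condition on $\mathcal O$ and on the first two parts of the sample, assuming that the events above hold.

**(b) The cell means.** Let $\hat M_j=[\bar{\mathbf X}_{j1},\dots,\bar{\mathbf X}_{jd}]$. Let $M_j$ be its conditional mean and $E_j=\hat M_j-M_j$. We have $E(\mathbf X|O)=E\{\boldsymbol\pi(T)|O\}$. So column $a$ of $M_j$ equals $\int\boldsymbol\pi\,d\mu_{ja}$ for some probability measure $\mu_{ja}$ on $I_{ja}$.

Each subject enters at most one cell. The $E_j$ are therefore independent and centred, and the definition of $\hat J$ gives
$$E\|E_j\|^2\le Ch^{2d-1}.\tag{S.2}$$
For a small constant $\varepsilon_1$, let $\mathcal G=\{\max_j\|E_j\|\le\varepsilon_1h^{d-1}\}$. Hoeffding's inequality gives $P(\mathcal G^c)\le CJe^{-cJ}\le Ch^d$.

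**(c) Interpolation.** In block $j$, put $x=(s-t_{j-1})/h$ and $\mathbf v(s)=(1,x,\dots,x^{d-1})^T$. Let $\Lambda=\mathrm{diag}(h^i/i!)_{i=0}^{d-1}$ and $\Pi_j=[\boldsymbol\pi,\dots,\boldsymbol\pi^{(d-1)}](t_{j-1})$. By Taylor's theorem,
$$\boldsymbol\pi(s)=\Pi_j\Lambda\mathbf v(s)+O(h^d),\qquad M_j=\Pi_j\Lambda V_j+O(h^d),$$
where $V_j$ has columns $\int\mathbf v\,d\mu_{ja}$.

By multilinearity, $\det V_j$ is an average of Vandermonde determinants whose nodes are increasing and at least $1/(2d)$ apart. Hence $\|V_j^{-1}\|\le C$, whatever the $\mu_{ja}$ are. With $G_j=V_j^{-1}\Lambda^{-1}$, we obtain
$$\|G_j\|\le Ch^{1-d},\qquad M_jG_j=\Pi_j+O(h),\qquad\boldsymbol\pi(s)=M_jV_j^{-1}\mathbf v(s)+O(h^d).\tag{S.3}$$
Now integrate $(S\mathbf q)'=-f\boldsymbol\pi$. For $t$ in the block,
$$S(t_{j-1})\hat{\mathbf q}(t_{j-1})-S(t)\hat{\mathbf q}(t)=M_j\mathbf c_j(t)+\boldsymbol\rho_j(t),\tag{S.4}$$
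where $\mathbf c_j$ and $\boldsymbol\rho_j$ are conditionally nonrandom and satisfy
$$\mathbf c_j(t)=O(h),\qquad\boldsymbol\rho_j(t)=\mathbf e(t_{j-1})-\mathbf e(t)+O(h^{d+1})=O(h^d).$$

**(d) One block.** Put $A_j=[\hat{\mathbf q}(t_{j-1}),M_jG_j]$ and $\hat A_j=A_j+[0,E_jG_j]$. By (S.1) and (S.3), $A_j=B(t_{j-1})+O(h)$. Thus $A_j^{-1}$ is bounded, and so is $\hat A_j^{-1}$ on $\mathcal G$. Let $w_j$ and $\hat w_j$ be the first rows of these inverses. On $\mathcal G$,
$$\hat w_j-w_j=-w_j[0,E_jG_j]A_j^{-1}+O(h^{2-2d}\|E_j\|^2)=O(h^{1-d}\|E_j\|).\tag{S.5}$$
We have $\hat w_j\hat{\mathbf q}(t_{j-1})=1$ and $\hat w_j\hat M_j=0$. By Cramer's rule, (3.1) says that $\hat S(t)=\hat S(t_{j-1})/\{\hat w_j\hat{\mathbf q}(t)\}$ before truncation.

Multiply (S.4) by $\hat w_j$ and use $\hat w_jM_j=-\hat w_jE_j$. This gives
$$\frac{\hat S(t)}{S(t)}=\frac{\hat S(t_{j-1})}{S(t_{j-1})}\cdot\frac1{1-y_j(t)},\qquad y_j(t)=\frac{\hat w_j\boldsymbol\rho_j(t)-\hat w_jE_j\mathbf c_j(t)}{S(t_{j-1})}.$$
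On $\mathcal G$, $|y_j(t)|\le Ch^d$. Since $Jh^{2d}\le h^d$, it follows that
$$\sup_t\Big|\log\frac{\hat S(t)}{S(t)}\Big|\le\max_{l\le J}\Big|\sum_{j\le l}y_j(t_j)\Big|+Ch^d.\tag{S.6}$$

**(e) Summing over blocks.** Evaluate $\mathbf c_j$ and $\boldsymbol\rho_j$ at $t_j$, and put $a_j=w_j/S(t_{j-1})$. By (S.5), on $\mathcal G$,
$$y_j(t_j)=a_j\boldsymbol\rho_j+\xi_j+O(h^{2-d}\|E_j\|^2),\qquad \xi_j=-a_jE_j\mathbf c_j-a_j[0,E_jG_j]A_j^{-1}\boldsymbol\rho_j.$$
We bound the sums of the three terms in turn.

The blocks form at most $K$ runs, each using the features from one $u_k$. Within a run, $a_j$ is within $O(h)$ of the first row of $B^{-1}/S$ at $t_{j-1}$. Hence $a_{j+1}-a_j=O(h)$. Summation by parts bounds each partial sum of $a_j\{\mathbf e(t_{j-1})-\mathbf e(t_j)\}$ within a run by $Ce_n$. By (S.1), every partial sum of $a_j\boldsymbol\rho_j$ is $O(Ke_n+Jh^{d+1})=O(h^d)$.

The $\xi_j$ are defined whether or not $\mathcal G$ holds. They are independent and centred, and $|\xi_j|\le Ch\|E_j\|$. Doob's inequality and (S.2) give
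$$E\max_l\Big|\sum_{j\le l}\xi_j\Big|\le C(Jh^2h^{2d-1})^{1/2}=Ch^d.$$

By (S.2), the remainders have total expectation at most $CJh^{2-d}h^{2d-1}=Ch^d$.

Combining these bounds with (S.6) and $\min(1,|e^x-1|)\le2|x|$ proves the first assertion.

**(f) The size of $\hat J$.** Assume C4 and let $J_*=\lfloor c_*/(\delta+n^{-1/(2d+\gamma)})\rfloor$ for a small constant $c_*$. If $J_*=0$, the second assertion is trivial. Otherwise $J_*\le n^{1/(2d+1)}$, and the cells for $J_*$ have length at least $\delta$. Each cell count is binomial with mean at least $cnJ_*^{-1-\gamma}\ge2J_*^{2d-1}$. Chernoff's bound gives
$$P(\hat J<J_*)\le dJ_*\exp(-J_*^{2d-1}/4)\le CJ_*^{-d}.$$
Therefore $E\hat J^{-d}\le CJ_*^{-d}\le Cr_{n,d}$. ∎

### S4. Proof of Theorem 3

Let $\alpha=d$ in part (i) and $\alpha=\beta$ in part (ii). For a small constant $c_1\le1/2$, put
$$\ell_1=\max\{\delta/2,\ n^{-1/(2\alpha+\gamma)}\},\qquad\eta=c_1\ell_1^\alpha.$$
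We construct two laws $P_0$ and $P_\zeta$. The first is the case $\zeta\equiv0$ of the construction below, and the second uses a function $0\le\zeta\le\eta$ chosen later.

**(a) Failure times and negative visits.** Let $\theta_z=z+1$, and let group $z$ have hazard $\theta_z+\zeta(t)$. Then $S_\zeta(t|z)=g(t)e^{-\theta_zt}$, where $g(t)=\exp(-\int_0^t\zeta)$. The vector $\boldsymbol\pi_\zeta(s)\in\mathbb R^{d+1}$ of group probabilities given $T=s$ has entries proportional to $\{\theta_z+\zeta(s)\}e^{-\theta_zs}$. On $[0,2]$ these entries are bounded below, and $\|\boldsymbol\pi_\zeta-\boldsymbol\pi_0\|\le C\eta$.

Let $W=\{U\}$, where $U$ has subdensity $1/\{2g(u)\}$ on $[0,1]$, and let $W=\emptyset$ with the remaining probability. The joint law of $\mathbf Z$ and the set of negative visits is then free of $\zeta$. If there is no negative visit, put $R=\infty$.

**(b) Diagnosis.** For small constants $\ell_0\le1$ and $c_2$, let $\nu(d\ell)=c_2\ell^{\gamma-1}d\ell$ on $[\delta/2,\ell_0]$, and take $\delta_0=\ell_0$. Let $\mu_\zeta(s|u,\ell)$ be probability densities in $s$, bounded by $12/\ell$ and supported on the window $(u+\ell/4,\,u+3\ell/4)$. They are specified in (d) and (e).

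Given $U=u$ and $T=s>u$, and independently of $\mathbf Z$, put $R=u+\ell$, where $\ell$ is drawn from the measure
$$\frac{S_\zeta(u)\,\mu_\zeta(s|u,\ell)}{f_\zeta(s)}\,\nu(d\ell).$$
Put $R=\infty$ with the remaining probability. This measure is supported on $4(s-u)/3<\ell<4(s-u)$, so its mass is at most $Cc_2\log3\le1/2$. Also $R>T$, and A1 and A2 hold.

Given a negative visit at $u$, the joint law of $(R-u,\mathbf Z)$ on $\{R<\infty\}$ is
$$\nu(d\ell)\int\boldsymbol\pi_\zeta(s)\,\mu_\zeta(s|u,\ell)\,ds.\tag{S.7}$$
Each atom $\{R=\infty,\mathbf Z=z\}$ has conditional probability at least $c$.

Condition C2 holds with $m=1$. The functions $q_\phi$ are free of $\zeta$, so C3 holds by the Vandermonde calculation of Section 4. For C4, let $|I|\ge\delta$ and $y=\min(|I|,\ell_0)$. Then
$$P_\zeta\{(L,R]\subset I\}\ge c\int_{y/2}^{3y/4}(|I|-\ell)\,\nu(d\ell)\ge c|I|^{1+\gamma}.$$

**(c) Reduction to moment matching.** For $\ell<\ell_1$, take $\mu_\zeta=\mu_0$ uniform on the window. Suppose that for $\ell_1\le\ell\le\ell_0$ we can arrange
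$$\int\boldsymbol\pi_\zeta\,\mu_\zeta\,ds=\int\boldsymbol\pi_0\,\mu_0\,ds.\tag{S.8}$$
Then the two densities in (S.7), taken with respect to $\nu$, differ only for $\ell<\ell_1$, and by at most $C\eta$. The atoms at $R=\infty$ differ by at most $C\eta\,\nu(\ell<\ell_1)$. So the chi-squared divergence between the laws of one observation is at most $C\eta^2\nu(\ell<\ell_1)$.

This bound is zero if $\ell_1=\delta/2$. Otherwise it is at most $Cc_1^2\ell_1^{2\alpha+\gamma}=Cc_1^2/n$. For small $c_1$, the laws of the two samples are therefore within total variation distance $1/2$. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) bounds the minimax risk below by
$$c\,|S_\zeta(1)-S_0(1)|\ge c\int_0^1\zeta.$$
It remains to achieve (S.8) and C1 with $\int_0^1\zeta\ge c\eta$.

**(d) Part (i).** Take $\zeta\equiv\eta$. Both laws are then exponential in each group, and C1 holds. Let $\mu_0$ be uniform on the window. We seek $\mu_\zeta=(1+Q)\mu_0$, where $Q$ is a polynomial of degree at most $d$ in $x=(s-u)/\ell$. Equation (S.8) becomes
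$$\int\boldsymbol\pi_\zeta\,Q\,\mu_0\,ds=\int(\boldsymbol\pi_0-\boldsymbol\pi_\zeta)\,\mu_0\,ds.\tag{S.9}$$
By Taylor's theorem, the left side is the coefficient vector of $Q$ multiplied by the matrix
$$[\boldsymbol\pi_\zeta,\boldsymbol\pi_\zeta',\dots,\boldsymbol\pi_\zeta^{(d)}](u)\ \mathrm{diag}(\ell^i/i!)_{i=0}^d\ \Sigma+O(\ell^{d+1}).$$
Here $\Sigma$ is the fixed positive definite moment matrix of the uniform law on $(1/4,3/4)$.

The entries of $\boldsymbol\pi_\zeta$ are multiples of distinct exponentials, divided by a common positive function. Their Wronskian is therefore bounded away from zero, uniformly in $u\in[0,1]$ and $\eta\le1/2$. For small $\ell_0$, the displayed matrix thus has smallest singular value at least $c\ell^d$.

The right side of (S.9) is $O(\eta)$. So (S.9) has a solution with $|Q|\le C\eta\ell^{-d}\le Cc_1\le1/2$ on the window. Summing the coordinates of (S.9) gives $\int Q\mu_0=0$. Hence $\mu_\zeta$ is a probability density bounded by $3/\ell$. This proves (i).

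If $\delta>0$, taking $\ell_1=\delta/2$ gives identical observed laws with $\eta$ of order $\delta^d$. With a single group, $\boldsymbol\pi_\zeta\equiv1$, so (S.8) holds for all $\ell$ with a fixed $\eta>0$. These are the two facts stated after the theorem.

**(e) Part (ii).** Let $\chi$ be smooth, 1-periodic and not identically zero, with $0\le\chi\le1$ and $\chi=0$ on $[0,1/2]$. Take $\zeta(t)=\eta\chi(4t/\ell_1)$. Its first $\beta$ derivatives are bounded by a constant, so C1 holds with $\beta$ derivatives. Also $\int_0^1\zeta\ge c\eta$.

For $\ell\ge\ell_1$, the window is at least two periods long. Its subset on which $\zeta=0$ has measure at least $\ell/12$. Let both $\mu_0$ and $\mu_\zeta$ be uniform on this subset. There $\boldsymbol\pi_\zeta=\boldsymbol\pi_0$, so (S.8) holds. ∎

### S5. Proof of Corollary 1

The bound is trivial unless $\log(np)/n$ is small, in which case Lemma 1 applies to the $O(np)$ indicator features. For each $t$, $q_{kz}(t)$ is monotone in $z$. Rounding $z$ therefore changes it by at most $1/n$ in $L^1(dz)$.

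Let $\Delta$ be $1/n+\sup_t|\hat S-S|$ plus the largest uniform error of the fitted features. Each integrand in (5.1) is a polynomial in quantities bounded by one. So each of the three estimates is within $C\Delta$ of its target, for every $k$.

We have $\mathrm{dcov}^2(Z_k,Z_k)\ge c_0$. For $s\le t$, C1 gives $S(t)-S(s)S(t)\ge c_0^2s$, so $\mathrm{dcov}^2(T^*,T^*)\ge c$. Hence $\max_k|\hat\omega_k-\omega_k|\le C\Delta$ when $\Delta$ is small, and the same holds otherwise by truncation. Theorem 2 and Lemma 1 now give the first assertion.

Under the further conditions, the bound is $o(n^{-\kappa})$. Markov's inequality gives the second assertion. ∎

## References

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* **71**, 1491–1517.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154**, 1–15.

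Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B* **70**, 849–911.

Grüger, J., Kay, R. and Schumacher, M. (1991). The validity of inferences based on incomplete observations in disease state models. *Biometrics* **47**, 595–605.

Hu, Q., Zhu, L., Liu, Y., Sun, J. and Robison, L. L. (2020). Nonparametric screening and feature selection for ultrahigh-dimensional case II interval-censored failure time data. *Biometrical J.* **62**, 1909–1925.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76**, 195–216.

Kotlarski, I. I. (1972). On a characterization of some probability distributions by conditional expectations. *Sankhyā A* **34**, 461–466.

Lange, J. M., Hubbard, R. A., Inoue, L. Y. T. and Minin, V. N. (2015). A joint model for multistate disease processes and random informative observation times, with applications to electronic medical records data. *Biometrics* **71**, 90–101.

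Li, H., Cao, Z., Sun, J. and Tang, N. (2023). New feature screening methods for massive interval-censored failure time data. *Statistica Sinica* Preprint SS-2023-0309.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *J. Am. Statist. Assoc.* **107**, 1129–1139.

Ma, L., Hu, T. and Sun, J. (2015). Sieve maximum likelihood regression analysis of dependent current status data. *Biometrika* **102**, 731–738.

Miao, W. and Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* **103**, 475–482.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

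Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. R. Statist. Soc. B* **38**, 290–295.

Wang, C., Sun, J., Sun, L., Zhou, J. and Wang, D. (2012). Nonparametric estimation of current status data with dependent censoring. *Lifetime Data Anal.* **18**, 434–445.

Zhang, J., Du, M., Liu, Y. and Sun, J. (2023). A new model-free feature screening procedure for ultrahigh-dimensional interval-censored failure time data. *Statistica Sinica* **33**, 1809–1830.

Zhang, Z., Sun, J. and Sun, L. (2005). Statistical analysis of current status data with informative observation times. *Stat. Med.* **24**, 1399–1407.
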